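# Constant-Round Massively Parallel Algorithms and Dimension Thresholds for Complete- and Average-Linkage Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give deterministic massively parallel (MPC) algorithms that compute $(1+\epsilon)$-approximate complete-linkage and average-linkage hierarchies of $n$ vectors under $\ell_p$-distances in $O(1)$ rounds. In any fixed dimension they use $\tilde O(n)$ total space and $n^\alpha$ space per machine, for any constant $\alpha>0$. We also determine how far the dimension $d$ can grow under $\ell_1$ and $\ell_2$. Complete linkage takes $O(1)$ rounds for $d\le c\log\log n$. Under the one cycle vs. two cycles conjecture, and for a small constant $\epsilon$, it has no $o(\log n)$-round algorithm for $d=C\log\log n$. For average linkage the corresponding dimensions are $c\log n/\log\log n$ and $C\log n$.

## 1 Introduction

### 1.1 Complete- and average-linkage clustering

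Agglomerative clustering starts from singletons and repeatedly merges the two closest clusters. Its three classical variants measure the distance between clusters by the minimum, the maximum and the mean of the distances between their points. This paper studies the last two, *complete linkage* and *average linkage*:
$$D(A,B)=\max_{a\in A,\,b\in B}\|a-b\|_p\qquad\text{and}\qquad D(A,B)=\frac1{|A||B|}\sum_{a\in A,\,b\in B}\|a-b\|_p .$$
We use these formulas for all nonempty multisets, including $A=B$. If $A$ is partitioned into sets $A_i$ and $B$ into sets $B_j$, both linkages satisfy
$$\min_{i,j}D(A_i,B_j)\le D(A,B)\le\max_{i,j}D(A_i,B_j).\tag{1}$$

The input is a list of $n$ vectors in $\{0,\dots,\Delta\}^d$, where $\Delta=n^{O(1)}$. We use the standard notion of approximation [LLLM19, DEL+22]. A *$(1+\epsilon)$-approximate hierarchy* is a sequence of $n-1$ merges, each joining clusters $A,B$ whose distance is at most $1+\epsilon$ times the smallest distance between two current clusters. We call $D(A,B)$ the *cost* of the merge. A cluster is named by its point of smallest index, its *anchor*. The output is the ordered list of merges, so it gives a $k$-clustering for every $k$.

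### 1.2 Massively parallel computation

In the MPC model [KSV10, GSZ11] the input is spread over machines with $s=n^\alpha$ words of space each, for a constant $\alpha<1$. In one round every machine computes locally and then sends and receives $O(s)$ words. Local computation is not charged, and we assume that distances are evaluated exactly. An algorithm is *fully scalable* if it works for every constant $\alpha>0$.

Sorting and prefix sums take $O(1)$ rounds deterministically [G99, GSZ11]. The same therefore holds for grouping, counting and copying records by key.

### 1.3 Our results and previous work

Yaroslavtsev and Vadapalli [YV17] gave an $O(\log n)$-round $(1+\epsilon)$-approximation for single linkage in fixed dimension, and conditional hardness under $\ell_2$ for $d=\Omega(\log n)$. They asked about higher dimensions, and about complete and average linkage. We show that both of these linkages take a constant number of rounds, and we locate the dimension at which this stops being possible.

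**Table 1.** Approximate hierarchies under $\ell_p$, $1\le p\le2$. The algorithms work for every constant $\epsilon>0$. Hardness holds for $\epsilon\le\epsilon_0$, an absolute constant.

| | $O(1)$ rounds, any $\alpha>0$ (Thm. 2.1) | No $o(\log n)$ rounds under Conj. 3.1 (Thm. 3.2) |
|---|---|---|
| Complete | $d\le c\log\log n$ | $d=C\log\log n$, any $\alpha<1$ |
| Average | $d\le c\log n/\log\log n$ | $d=C\log n$, any $\alpha<1/2$ |

Thus the critical dimension of complete linkage is $\Theta(\log\log n)$, and that of average linkage is $\log n$ up to an $O(\log\log n)$ factor. The first threshold depends on the norm: under $\ell_\infty$ our complete-linkage algorithm works up to $d=c\log n/\log\log n$.

To our knowledge, no fully scalable $o(\log n)$-round algorithm was known for either linkage, even in the plane, and no round lower bound was known for their approximate versions. The closest algorithms have polylogarithmic depth. Dhulipala et al. [DEL+22] approximate average linkage on explicitly given similarity graphs in depth $O(\log^4n)$. Bateni et al. [BDF+25] obtain polylogarithmic depth for centroid and Ward's linkage in low dimension. The known parallel hardness results for average linkage concern exact clustering of graphs [DEL+22, BDG+24].

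For single linkage, constant rounds are known in the plane [CZ24], and in fixed dimension when $\alpha>\max\{\frac{d+1}{d+2},\frac45\}$ [GWZ25]. Under Conjecture 3.1, the folklore crossbar layout rules out a fully scalable analogue already in $\mathbb R^3$. Draw the vertices of a graph as parallel segments in one plane and the edges as perpendicular segments in a parallel plane, and connect incident pairs. Sampling this drawing finely gives polynomially many points whose single-linkage 2-clustering cost reveals whether the graph is connected. So in any fixed dimension $d\ge3$, Theorem 2.1 leaves single linkage as the only hard one of the three.

### 1.4 Our techniques

Like [DEL+22], the algorithm processes geometrically increasing distance scales. Like the Solve-and-Sketch framework [ANOY14], it keeps a rounded sketch at each scale. Within a scale we merge greedily inside $d+1$ shifted grids, using Chan's shifting argument [C98]. Czumaj et al. [CGGJ25] use a similar local procedure, at a single scale, for $k$-center.

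Two difficulties remain. First, many clusters can overlap in one place while being far apart under $D$. We give each cluster a short *signature* such that clusters with equal signatures may be merged. For complete linkage this adapts a counting argument of Ackermann et al. [ABKS14], and for average linkage it uses sampling. Second, each scale depends on the previous one. However, each local computation influences few later ones, and this lets us evaluate all of them in $O(1)$ rounds.

For hardness, chains of close points as in [YV17] do not suffice, because these linkages do not follow chains. Instead we force every approximate hierarchy to perform pointer doubling, with one doubling per constant factor of scale. In dimension $O(\log\log n)$ a ball contains only polylogarithmically many well-separated points, too few to store the pointers. We store them in the *shapes* of polynomially many overlapping clusters, which the hierarchy is first forced to assemble from single points.

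## 2 Algorithms

### 2.1 Grid-based algorithm

**Theorem 2.1.** *Fix $0<\alpha<1$, $\beta>0$, $0<\epsilon\le1$ and $1\le p\le\infty$. There is $c>0$ such that a deterministic MPC algorithm computes a $(1+\epsilon)$-approximate hierarchy in $O(1)$ rounds, with $s=n^\alpha$ and total space $O(n^{1+\beta})$, in each of these cases:*

1. *complete linkage and $d\le c\log\log n$;*
2. *complete linkage, $p=\infty$ and $d\le c\log n/\log\log n$;*
3. *average linkage, $p\le2$ and $d\le c\log n/\log\log n$;*
4. *average linkage and $d\le c\sqrt{\log n/\log\log n}$.*

*The bound on the number of rounds depends only on $\alpha$. For $d=O(1)$ the total space is $\tilde O(n)$.*

Here we describe a sequential procedure and prove its approximation guarantee. Section 4 computes its output in $O(1)$ rounds. Set
$$\theta=\epsilon/24,\qquad r_i=(1+6\theta)^i,\qquad \Lambda=4\ln n,\qquad w_i=2(d+1)\Lambda r_i .$$
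Let $\gamma_i$ be the largest power of two, possibly less than 1, with $d^{1/p}\gamma_i\le\theta r_i$. The *$i$-sketch* of a cluster is the multiset obtained by rounding every coordinate down to a multiple of $\gamma_i$. It determines the $(i+1)$-sketch, because the grids are nested. Write $D_i$ for the distance between $i$-sketches. Then $D_i$ satisfies (1), and
$$|D_i(A,B)-D(A,B)|\le\theta r_i.\tag{2}$$

Call a multiset $A$ of points of $\gamma_i\mathbb Z^d$ *tight* if $D(A,A)\le(1-3\theta)r_i$. The next lemma is proved in Section 4.1.

**Lemma 2.2.** *Tight multisets can be assigned signatures so that:*

*(a) if $A$ and $B$ have the same signature, then $D(A,B)\le r_i$;*

*(b) the tight multisets inside a cube with $K\ge2$ grid points have at most $\Phi$ signatures, where in the four cases of Theorem 2.1 respectively*
$$\Phi=K\,2^{(8e/\theta)^d},\qquad K^2,\qquad K^{\lceil1/\theta\rceil},\qquad K^{O_\theta(d)}.$$

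> **Algorithm 1.** All ties are broken by the indices of anchors.
>
> *Phase 0.* Merge identical points.
>
> *Phase $i=1,2,\dots$, up to the first $i$ with $(1-\theta)r_i\ge d\Delta$:*
>
> - *Step 0.* Group the clusters by the signature of their $i$-sketch, and merge each group into one cluster.
> - *Step $j=1,\dots,d+1$.* Take the grid of side $w_i$ shifted by $2j\Lambda r_i(1,\dots,1)$. In each of its cubes, while two clusters anchored in that cube have $D_i\le r_i$, merge them.

### 2.2 Approximation guarantee

**Lemma 2.3.** *If $A$ is built by merges of cost at most $u$, then $D(A,A)\le u$ and $A$ has diameter at most $2u\ln n$.*

*Proof.* For complete linkage both quantities equal the largest merge cost.

For average linkage, each pair of distinct points is joined by exactly one merge. Hence $D(A,A)$ is a convex combination of 0 and the merge costs. Now fix $x\in A$. When its cluster $X$ merges with $Y$, the triangle inequality gives $D(\{x\},Y)\le D(\{x\},X)+u$. So the mean distance from $x$ to its own cluster grows by at most
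$$u\frac{|Y|}{|X|+|Y|}\le u\ln\frac{|X|+|Y|}{|X|}.$$
Summing gives $D(\{x\},A)\le u\ln n$. Finally, $\|x-y\|_p\le D(\{x\},A)+D(\{y\},A)$. ∎

**Theorem 2.4.** *Algorithm 1 produces a $(1+\epsilon)$-approximate hierarchy. Clusters in phase $i$ have diameter at most $\Lambda r_i$.*

*Proof.* We prove two statements by induction on $i$:

- (I) all merges up to phase $i$ cost at most $(1+\theta)r_i$;
- (II) after phase $i$, any two clusters have $D>(1-\theta)r_i$.

Both hold for $i=0$. By Lemma 2.3, statement (I) implies the diameter bound.

At the start of phase $i$, Lemma 2.3 and (2) give
$$D_i(A,A)\le(1+\theta)r_{i-1}+\theta r_i\le(1-3\theta)r_i$$
for every cluster $A$, using $\theta\le1/24$. So all sketches are tight. By Lemma 2.2(a) and (1), every merge of step 0 has $D_i\le r_i$. The other steps satisfy this by definition, and (I) follows from (2).

Suppose that two clusters $A,B$ have $D_i(A,B)\le r_i$ at the end of the phase. Merging them would cost at most $(1+\theta)r_i$, so $A\cup B$ has diameter at most $\Lambda r_i$. Its range in each coordinate therefore contains at most one multiple of $2\Lambda r_i$. Each such multiple is a boundary of exactly one of the $d+1$ grids. Hence some grid $j$ has all of $A\cup B$ in one cube. After step $j$, any two clusters inside $A\cup B$ had $D_i>r_i$. By (1), $D_i(A,B)>r_i$, a contradiction. Now (II) follows from (2), and it implies that one cluster remains at the end.

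By (II) and (1), throughout phase $i$ any two clusters are at distance more than $(1-\theta)r_{i-1}$. The approximation ratio is therefore at most $(1+\theta)(1+6\theta)/(1-\theta)\le1+9\theta\le1+\epsilon$. ∎

The ratio bound holds for any ordering of the merges within a step that builds each cluster before using it.

## 3 Hardness of complete and average linkage

### 3.1 Hardness under $\ell_p$ for $1\le p\le2$

We use the usual form of the conjecture, which allows polynomial total space [RVW16, YV17, NS22]. Algorithms may be randomized and must succeed with high probability.

**Conjecture 3.1** (One cycle vs. two cycles). *For every constant $\alpha<1$, an MPC algorithm with $s=n^\alpha$ and polynomial total space needs $\Omega(\log n)$ rounds to tell one $n$-cycle from two $(n/2)$-cycles.*

**Theorem 3.2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Under Conjecture 3.1, for $1\le p\le2$, no $o(\log n)$-round MPC algorithm with $s=n^\alpha$ and polynomial total space computes a $(1+\epsilon_0)$-approximate hierarchy for:*

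1. *complete linkage, with any constant $\alpha<1$ and $d=\lceil C\log\log n\rceil$, where $C=C(\alpha)$;*
2. *average linkage, with any constant $\alpha<1/2$ and $d=\lceil C\log n\rceil$, where $C$ is a constant.*

Both parts use the next three lemmas. Fix a small constant $0<\delta\le1/3$, and let $h=\lfloor\delta\log_2N\rfloor$ and $L=2^h$.

**Lemma 3.3.** *Under Conjecture 3.1, the product of $L$ permutations of $[N]$ cannot be computed in $o(\log N)$ rounds with local space $N^{1-\Omega(1)}$ and polynomial total space.*

*Proof.* Take a cycle instance on $m$ vertices. Let $\pi$ be the permutation of its $N=2m$ directed edges that maps $(u,v)$ to $(v,w)$ with $w\ne u$. There are two cycles exactly when $\pi^{m/2}$ is the identity. The number $m/2$ has $O(1/\delta)$ digits in base $L/2$. Horner's rule therefore computes $\pi^{m/2}$ using $O(1/\delta)$ products of at most $L$ permutations each. ∎

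We view the permutations as perfect matchings between consecutive layers $0,\dots,L$, with $N$ vertices per layer. For $1\le\ell\le h+1$, an *$\ell$-interval* is a range of layers $[j2^{\ell-1},(j+1)2^{\ell-1}]$. It is *left* if $j$ is even and *right* otherwise. An *$\ell$-strand* is a path across an $\ell$-interval. Distinct $\ell$-strands have distinct first vertices and distinct last vertices.

For $\ell\le h$, a left $\ell$-strand and the right $\ell$-strand that continues it are *partners*. Together they form an $(\ell+1)$-strand. The 1-strands are the edges, and the ends of the $(h+1)$-strands give the product.

The second lemma forces the course of a hierarchy. Consider a rooted forest whose leaves are the clusters at some moment and whose internal nodes have at least two children. Identify each node with the union of its leaves. Suppose each internal node $Z$ has a number $U(Z)$ that bounds the distance between any two of its children, and that $U$ is nondecreasing towards the roots. Let $U^+(X)$ be the value of $U$ at the parent of $X$. If $X$ is a root, let $U^+(X)$ be the largest value of $U$ in the forest.

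**Lemma 3.4.** *Suppose that all disjoint nodes $X,Y$ without a common parent satisfy*
$$D(X,Y)>(1+\epsilon)\min\{U^+(X),U^+(Y)\}.\tag{3}$$
*Then every $(1+\epsilon)$-approximate continuation passes through the partition into roots. Until then, each merge joins two unions of children of a single node.*

*Proof.* We maintain that every cluster is a root or a union of some, but not all, children of one node. Then $U^+$ is well defined on clusters.

Suppose some root is not yet formed, and let $A$ be any cluster. There is a node $Z$ with $U(Z)\le U^+(A)$ that is not contained in one cluster. Indeed, take the parent of the nodes forming $A$, or an unformed root if $A$ is a root. Let $Z'$ be a lowest node in the subtree of $Z$ that is not contained in one cluster. By the invariant, $Z'$ is split into at least two clusters, each a union of its children. By (1), their distance is at most $U(Z')\le U^+(A)$.

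Hence the next merged pair satisfies $D(A,B)\le(1+\epsilon)\min\{U^+(A),U^+(B)\}$. By (1) and (3), $A$ and $B$ consist of children of the same node, so the invariant is preserved. ∎

**Lemma 3.5.** *Fix $K,\xi>0$ and $1\le p\le2$. There is a linear map $\ell_2^m\to\ell_p^{O(\log m)}$ that preserves within a factor $1\pm\xi$ the norm of every $x$ with $\|x\|_1\le K\|x\|_2$. Each of its columns is computable in $\mathrm{polylog}(m)$ space.*

*Proof.* For constant $\zeta>0$, small-bias spaces [NN93] give $m$ explicit unit vectors in dimension $d'=O(\log m)$ with pairwise inner products in $[-\zeta,\zeta]$. Mapping the standard basis to these vectors changes $\|x\|_2^2$ by at most $\zeta\|x\|_1^2\le\zeta K^2\|x\|_2^2$. Next, $\ell_2^{d'}$ embeds linearly in $\ell_p^{O(d')}$ with distortion $1+\zeta$ [FLM77]. Such an embedding can be found by exhaustive search in $\mathrm{poly}(d')$ space. Take $\zeta$ small enough. ∎

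We build both instances in Euclidean space and prove that the required merges are forced with a constant factor of slack. All norms and nonzero distances lie between $N^{-O(1)}$ and $N^{O(1)}$, apart from copies of the origin. So the same merges remain forced, for a smaller constant $\epsilon_0$, after applying Lemma 3.5 and then scaling, translating and rounding to a grid of polynomial size.

Each point depends only on its index and at most one entry of the permutations. The instances can therefore be generated in $O(1)$ rounds.

### 3.2 Hardness of complete linkage

*Proof of Theorem 3.2, part 1.*

**Tokens.** The instance is a union of point sets called *tokens*. Every edge has a token of *rank* 0 and *type* $E$. For $1\le\ell\le h$, every $\ell$-strand $\sigma$ has a start token $S(\sigma)$ and a finish token $F(\sigma)$ of rank $\ell$. Their types are $S^L_\ell,F^L_\ell$ if $\sigma$ is left, and $S^R_\ell,F^R_\ell$ if it is right.

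Put $S^L_0=F^R_0=E$. For $1\le\ell\le h$, the following pairs of types are *links*:
$$\{S^L_{\ell-1},S^L_\ell\},\quad\{S^L_{\ell-1},S^R_\ell\},\quad\{F^R_{\ell-1},F^L_\ell\},\quad\{F^R_{\ell-1},F^R_\ell\},\quad\{F^L_\ell,S^R_\ell\}.$$
Each type lies in between one and four links. A token $z$ assigns a vertex $z_\lambda$ to each link $\lambda$ containing its type:

- $S(\sigma)$ assigns the first vertex of $\sigma$, and $F(\sigma)$ assigns the last;
- an edge token assigns the edge's first vertex on links to $S$-types, and its last vertex on links to $F$-types.

Two tokens *conflict* if they assign different vertices to a common link. Distinct tokens of the same type differ on all of their links.

**Points.** Let $q$ be a prime between $\log^{1/\delta}N$ and $2\log^{1/\delta}N$, and let $k$ be the least integer with $q^k\ge N(L+1)$. Then $k\to\infty$, and $k\le2\delta\log N/\log\log N$ for large $N$. Identify the vertices with distinct polynomials of degree less than $k$ over $\mathbb F_q$. Choose distinct elements $x_{t,j}\in\mathbb F_q$ for all *levels* $-4k<t\le2h$ and all $j\in[k]$. This is possible since $q\ge\log^3N$.

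All vectors $u,v,o$ below, with their various subscripts, are distinct standard basis vectors. For a token $z$ and a level $t$, define
$$V_t(z)=\Big\{\tfrac1{\sqrt2}\big(\pm u_{t,\lambda,j}+v_{t,\lambda,j,\,z_\lambda(x_{t,j})}\big):\ \lambda\ni\mathrm{type}(z),\ j\in[k]\Big\}.$$
This is an orthonormal set of at most $8k$ vectors. We use three further properties.

- Squared distances between vectors of $V_t(z)$ and $V_t(z')$ lie in $\{0,1,2,3\}$.
- Every vector of $V_t(z)$ is at squared distance 2 from some vector of $V_t(z')$, namely one with a different $j$.
- Squared distance 3 occurs if and only if $z,z'$ conflict. This is because distinct polynomials differ at one of $x_{t,1},\dots,x_{t,k}$.

Let $g=\sqrt{1.4}$ and $\omega_t=g^t-g^{t-1}$. A token $z$ of rank $\ell$ has *top level* $m=2\ell$ and consists of all points
$$\sqrt{\kappa g^m}\;o_{\mathrm{type}(z)}+\sum_{t=m-4k+1}^{m}\sqrt{\omega_t}\;y_t,\qquad y_t\in V_t(z).$$
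Here $\kappa=1/5$ for start tokens and $\kappa=1/4$ for all others. There are at most $5NL$ tokens, each with at most $(8k)^{4k}\le N^{8\delta}$ points. So $N\le n\le N^{1+10\delta}$ for large $N$.

**Distances between tokens.** Put $\nu(z)=(1+\kappa)1.4^\ell$. Different levels are orthogonal, so we can maximize distance one level at a time. For distinct tokens $z,z'$ of ranks $\ell\le\ell'$, this gives
$$D(z,z')^2=(1-o(1))\cdot\begin{cases}3\cdot1.4^\ell&\text{same type,}\\ \nu(z)+\nu(z')&\text{different types, no conflict,}\\ \nu(z)+\nu(z')+1.4^\ell&\text{different types, conflict.}\end{cases}\tag{4}$$
The factor $1-o(1)$ is at most 1 and comes from truncating the geometric series. For different types, the lower bound $(1-o(1))(\nu(z)+\nu(z'))$ holds even if one token is replaced by any one of its points.

We measure squared distances in *units of rank $\ell$*, equal to $1.4^\ell/140$. In these units:

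| | rank $\ell-1$ | rank $\ell$ |
|---|---|---|
| $1.4^{\mathrm{rank}}$ | 100 | 140 |
| $\nu$ of a start token | 120 | 168 |
| $\nu$ of any other token | 125 | 175 |

**The forest.** For $t\le m$, a *$t$-piece* of $z$ is the set of its points with given choices $y_{t'}$ at all levels $t'>t$. It is a single point if $t\le m-4k$, and the whole token if $t=m$. The pieces with $m-4k\le t\le m$ form a tree, and we call those with $t<m$ *fragments*. For an internal $t$-piece let $U$ be its diameter, so that $U^2=2(g^t-g^{m-4k})$.

Above the tokens, let $A(\sigma)$ be the edge token when $\sigma$ is an edge. For $\ell$-strands with $\ell\le h$, and partners $\sigma,\sigma'$, define nodes
$$B(\sigma)=A(\sigma)\cup S(\sigma),\qquad C(\sigma)=B(\sigma)\cup F(\sigma),\qquad A(\sigma\sigma')=C(\sigma)\cup C(\sigma').$$
Give these nodes $U^2=293$, $343$ and $400$ respectively, in units of rank $\ell$. The roots are the sets $A(\sigma)$ of the $(h+1)$-strands. The rank of a node is the largest rank of a token that it meets.

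For an $\ell$-strand $\sigma$, the set $A(\sigma)$ contains exactly one token of type $S^L_{\ell-1}$ and exactly one of type $F^R_{\ell-1}$. They carry the first and last vertex of $\sigma$. Therefore:

> $(\ast)$ $S(\sigma')$ or $F(\sigma')$, for an $\ell$-strand $\sigma'$, conflicts with a token in $A(\sigma)$ if and only if $\sigma'\ne\sigma$.

We check that $U$ bounds the distances between children. By (4) and $(\ast)$,
$$D(A(\sigma),S(\sigma))^2\le125+168=293,\qquad D(B(\sigma),F(\sigma))^2\le168+175=343.$$
For partners, the four tokens of rank $\ell$ have different types and no conflicts, so their squared distances are at most 350. Any other pair of their tokens contributes at most $175+125+100=400$. Finally, $U$ is nondecreasing, because $U^2\le280$ on tokens of rank $\ell$ and $400/1.4<293$.

For nodes of rank $\ell$, in units of rank $\ell$, we have:

| node | fragment | $S$ | $F$, $B$ | $C$ | $A$ |
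|---|---|---|---|---|---|
| $(U^+)^2\le$ | 280 | 293 | 343 | 400 | 410.2 |

**Proposition 3.6.** *For large $N$, all disjoint nodes $X,Y$ without a common parent satisfy $D(X,Y)^2\ge1.007\min\{U^+(X),U^+(Y)\}^2$.*

*Proof.* We omit factors $1-o(1)$. Every ratio obtained below is at least $1.008$.

*Case 1: $X$ is a fragment.* Say it is a $t$-piece of a token $z$ with top level $m$. If $Y$ is also a fragment, assume by symmetry that its level is at least $t$. Note that $U^+(X)^2\le2g^{t+1}$.

Suppose $Y$ lies in the same token. Since $X,Y$ are disjoint and are not siblings, their fixed choices differ at some level at least $t+2$. Hence
$$D(X,Y)^2\ge2(g^t-g^{m-4k})+2\omega_{t+2}=U^+(X)^2+2g^t(g-1)^2\ge1.02\,U^+(X)^2 .$$

Suppose next that $Y$ contains a $t$-piece of another token $z'$, with top level $m'\ge t$. Let $M=\max(m,m')$.

- Let $t>M-3k$. The levels in $(t-k,t]$ are free in both pieces. For equal types they contribute $3g^t$. For different types they contribute at least $2g^t$, and the vectors $o$ add at least $0.4g^t$. This suffices, since $2.4>1.01\cdot2g$.
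- Let $t\le M-3k$. For different types the vectors $o$ contribute at least $g^M/5$. For equal types, take one point of each token. They can choose the same vector at a level only if some pair $z_\lambda,z'_\lambda$ agrees at an evaluation point of that level. There are at most two distinct such pairs, each agreeing at fewer than $k$ points. So the two points differ at one of the top $2k$ levels, which contributes at least $(g-1)g^{M-2k}$. Both bounds exceed $3g^{t+1}$ for large $k$.

The remaining possibility is that $Y$ is a union of whole tokens of smaller rank than $z$. This falls under Case 2.

*Case 2: $X$ has rank $\ell$, and $Y$ is a union of whole tokens and has rank $\ell'<\ell$.* If $\ell'\le\ell-2$, then in units of rank $\ell'$ we have $D^2\ge168(1+1.4^2)>497$, while $U^+(Y)^2\le410.2$.

Let $\ell'=\ell-1$, and use units of rank $\ell$. Then $D^2\ge168+120=288$. This suffices if $X$ is a fragment. It also suffices if $Y$ is not an $A$-node, since then $U^+(Y)^2\le400/1.4$.

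So assume that $X$ is not a fragment and $Y=A(\sigma)$. Then $U^+(Y)^2=293$, and $Y$ contains a token with $\nu=125$. If $X$ contains a finish token of rank $\ell$, then $D^2\ge300$. Otherwise $X$ is $S(\sigma')$ or $B(\sigma')$ with $\sigma'\ne\sigma$, and $(\ast)$ gives $D^2\ge388$.

*Case 3: $X$ and $Y$ are unions of whole tokens and have the same rank $\ell$.* If they contain rank-$\ell$ tokens of the same type, then $D^2\ge420$, which suffices. This always happens if one of them is an $A$-node, because an $A$-node contains every type of its rank. Otherwise both are of the form $S$, $F$, $B$ or $C$.

- If one is an $S$-node, then $D^2\ge336$, against 293.
- If both are $C$-nodes, they belong to a left and a right strand that are not partners. Their tokens of types $F^L_\ell$ and $S^R_\ell$ conflict, so $D^2\ge483$, against 400.
- In all other cases the minimum of $(U^+)^2$ is 343. If both contain a finish token of rank $\ell$, then $D^2\ge350$. If not, one is $B(\sigma)$ and the other belongs to a strand $\sigma'\ne\sigma$, so $(\ast)$ gives $D^2\ge388$. ∎

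**Reducing the dimension.** The construction uses $\mathrm{polylog}(N)$ basis vectors. We check that $\|x-x'\|_1=O(\|x-x'\|_2)$ for all points $x,x'$.

If their types differ and $M$ is the larger top level, then $\|x-x'\|_2^2\ge g^M/5$, while both points have $\ell_1$-norm $O(g^{M/2})$. If their types agree, let $t$ be the highest level where they differ. Then $\|x-x'\|_2^2\ge\omega_t$ and $\|x-x'\|_1\le\sum_{t'\le t}\sqrt{8\omega_{t'}}=O(\sqrt{\omega_t})$. So Lemma 3.5 gives dimension $O(\log\log N)$.

**Decoding.** By Proposition 3.6 and Lemma 3.4, after $n-N$ merges the clusters are exactly the roots. Each point has taken part in at most $4k\cdot8k+3h=O(\log^2N)$ of these merges. Pointer jumping therefore labels every point by its root in $O(\log\log N)$ rounds. A first edge and a last edge lie on the same path exactly when their tokens have the same label, so we obtain the product.

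Choosing $\delta$ with $\alpha(1+10\delta)<1$, an $o(\log n)$-round algorithm would contradict Lemma 3.3. ∎

### 3.3 Hardness of average linkage

*Proof of Theorem 3.2, part 2.* We create a *candidate* point for each possible strand. A *guard* point removes the candidate unless two true half-strands capture the guard first. A heavy cluster at the origin collects all used points.

**Points.** An *$\ell$-pair* $(a,b)$ consists of a vertex in the first layer and a vertex in the last layer of an $\ell$-interval $I$. It is *true* if a strand joins $a$ to $b$, and *false* otherwise. Let $I^+$ be the $(\ell+1)$-interval containing $I$, or a dummy symbol if $\ell=h+1$.

Let $\eta>0$ be a sufficiently small absolute constant. Choose $c_0,c_1,c_2=\frac12+O(\eta)$ with
$$2c_1^2+2c_2^2=1,\qquad4c_1^2=e^{-12\eta},\qquad c_0^2+2c_1^2+c_2^2=e^{8\eta}.$$
Using distinct standard basis vectors $o$, $u_{I,a}$ and $v_{a,b}$, define the candidate and the guard of an $\ell$-pair by
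$$P(a,b)=e^{16\ell\eta}\big(c_0o+c_1u_{I^+,a}+c_1u_{I^+,b}+c_2v_{a,b}\big),$$
$$G(a,b)=e^{(16\ell-10)\eta}\big(c_0o+c_1u_{I,a}+c_1u_{I,b}+c_2v_{a,b}\big).$$
Both have *rank* $\ell$, and their *times* are $16\ell$ and $16\ell-10$.

The instance contains the candidates of the true 1-pairs, and both points of every $\ell$-pair with $2\le\ell\le h+1$. If this makes $n_0$ points, add $\lceil n_0/\eta^2\rceil$ copies of the origin. Then $n=O(N^{2+\delta})$. Every point has at most four nonzero coordinates, so Lemma 3.5 gives dimension $O(\log N)$.

We prove by induction on $\ell=1,\dots,h+1$ that the hierarchy passes through the following state:

> The true candidates of rank $\ell$ and all points of higher rank are singletons. All other points form one cluster $Z$.

For $\ell=1$ this holds once the copies of the origin have merged, and these zero-cost merges must come first. Now assume it holds for some $\ell\le h$.

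**Distances.** Two nonzero points share at most one basis vector other than $o$. Call them *related* if they share one. Points of times $t,t'$ have squared distance
$$e^{8\eta}(e^{\eta t}-e^{\eta t'})^2+e^{\eta(t+t')}\rho,$$
where $\rho=1$ if they share a vector $u$, $\rho=e^{-12\eta}$ if they share a vector $v$, and $\rho=\frac32-O(\eta)$ if they are unrelated.

Subtract $16\ell$ from all times, so that points outside $Z$ have nonnegative time. Define the *value* of a distance $D$ as $\eta^{-1}\ln D-16\ell$. All values below are stated up to $O(\eta)$. A gap of 1 in value is a ratio of $1+\Omega(\eta)$, which is the slack we need.

Related points have times differing by at most 10. So their value is the mean of their times, reduced by 6 if they share a vector $v$. The related pairs outside $Z$ are:

| pair | value |
|---|---|
| true rank-$\ell$ candidates of partner strands | 0 |
| a rank-$\ell$ candidate and a rank-$(\ell+1)$ guard sharing a vector $u$ | 3 |
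| the guard and the candidate of one $(\ell+1)$-pair | 5 |
| two rank-$(\ell+1)$ guards sharing a vector $u$ | 6 |
| any other related pair | at least 16 |

We need two more facts.

(i) Two clusters other than $Z$, each of size at most 3, that have an unrelated pair between them are at distance at least $\frac{8+1.2}{9}e^{16\ell\eta}$. Their value exceeds 16 for small $\eta$.

(ii) Throughout the steps below, the nonzero points of $Z$ have time at most 16 and form at most an $\eta^2$ fraction of $Z$. Hence $D(\{x\},Z)=(1\pm O(\eta^2))\|x\|_2$ for $x\notin Z$. So the value from $x$ to $Z$ is the time of $x$ plus 4.

**Forced merges.** Each of the first three steps applies Lemma 3.4 to a forest of depth one.

1. Partners $P(a,b),P(b,c)$ have value 0, and all other pairs of clusters have value at least 3. So all partners merge.
2. The only other point outside $Z$ related to both $P(a,b)$ and $P(b,c)$ is $G(a,c)$, at value 3. By (i) and (ii), all other values are at least 4. So these *triples* form. They contain exactly the guards of the true $(\ell+1)$-pairs.
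3. A triple has value $\frac{0+0+6}{3}+4=6$ to $Z$, and by (i) value above 16 to every other cluster. The guard of a false $(\ell+1)$-pair has value 5 to its candidate. All other values are at least 6. So each false candidate of rank $\ell+1$ forms a *couple* with its guard.
4. A couple has value $\frac{6+16}{2}+4=15$ to $Z$. Every remaining singleton has value at least 16 to every other cluster. By (1) and (ii), these bounds persist as triples and couples merge with each other or with $Z$. So while any of them is outside $Z$, a merge of value at most 15 is available, and no singleton can be merged. Hence all triples and couples join $Z$.

This is the state for $\ell+1$. For $\ell=h+1$, the points untouched by the first $n-N-1$ merges are exactly the true candidates of rank $h+1$. Sorting identifies them, and they give the product. Choosing $\delta$ with $\alpha(2+\delta)<1$, an $o(\log n)$-round algorithm would contradict Lemma 3.3. ∎

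## 4 Implementation details and performance analysis

### 4.1 Signatures

*Proof of Lemma 2.2.* Write $r=r_i$ and $\gamma=\gamma_i$, so that $\gamma\ge\theta rd^{-1/p}/2$. Whenever several choices are possible, take the lexicographically first.

For $\lambda\ge1$, an $\ell_p$-ball of radius $\lambda r$ contains at most $(8e\lambda/\theta)^d$ grid points. Indeed, their grid cubes are disjoint and lie in an $\ell_1$-ball of radius $2\lambda rd^{1-1/p}$, whose volume is at most $(4e\lambda rd^{-1/p})^d$.

**Case 1.** The signature of $A$ is its support. Equal signatures give $D(A,B)=D(A,A)\le r$. A support is specified by one of its points and a subset of the grid points within distance $r$ of that point. This gives the count.

**Case 2.** The signature is the axis-parallel bounding box, specified by two corners. Under $\ell_\infty$, complete linkage depends only on bounding boxes, so again $D(A,B)=D(A,A)$.

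**Case 3.** For $1\le p\le2$ there is a map $\varphi$ into Hilbert space with $\|\varphi(x)-\varphi(y)\|^2=\|x-y\|_p$ [S38]. Let $\varphi(A)$ be the mean of $\varphi$ over $A$. The variance of $\varphi$ on $A$ is $D(A,A)/2$, and so
$$D(A,B)=\|\varphi(A)-\varphi(B)\|^2+\tfrac12\big(D(A,A)+D(B,B)\big).\tag{5}$$
We apply Maurey's sampling argument. A tuple $S$ of $\lceil1/\theta\rceil$ independent samples from $A$ satisfies $\mathbb E\|\varphi(A)-\varphi(S)\|^2\le\theta r/2$. The signature is a tuple achieving this bound, a condition that can be tested using (5). Equal signatures give $\|\varphi(A)-\varphi(B)\|^2\le2\theta r$, and then $D(A,B)\le r$ by (5).

**Case 4.** Put $f_A(x)=D(\{x\},A)$, and let $a\in A$ minimize $f_A$ over $A$. Then $f_A(a)\le r$. Let $R$ be the set of grid points within distance $r/\theta$ of $a$, so that $|R|\le(8e/\theta^2)^d$.

For $x\in R$, the function $y\mapsto\|x-y\|_p-\|a-y\|_p$ has absolute value at most $r/\theta$. By Hoeffding's inequality and a union bound, some tuple $S$ of $O_\theta(d)$ points of $A$ satisfies
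$$\big|(f_A(x)-f_A(a))-(f_S(x)-f_S(a))\big|\le\theta r/4\qquad\text{for all }x\in R.$$
The signature is $(a,\,S,\,\lfloor2f_A(a)/(\theta r)\rfloor)$, which takes $K^{O_\theta(d)}$ values.

If $A$ and $B$ have the same signature, then $|f_A-f_B|\le\theta r$ on $R$. Everywhere $|f_A-f_B|\le2r$, because both functions are within $r$ of $\|x-a\|_p$. By Markov's inequality, at most a $\theta$ fraction of $B$ lies outside $R$. Averaging over $B$ gives $D(A,B)\le D(B,B)+3\theta r\le r$. ∎

### 4.2 Evaluating all scales in constant rounds

Number the steps of Algorithm 1 as $\tau=0,\dots,T$, where step 0 is phase 0 and $T=O(d\log n)$. Let $w(\tau)=w_i$ if step $\tau$ belongs to phase $i$.

A *box of step $\tau$* is a cube of the unshifted grid of side $w(\tau)$ that contains an input point. Its *state* lists the clusters anchored in it after step $\tau$. Each cluster is stored as its anchor and its $i$-sketch, the latter as distinct points with multiplicities.

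For boxes $Q,Q'$ of steps $\tau\le\tau'$, write $Q\preceq Q'$ if their centers are within $\ell_\infty$-distance $\sum_{\tau<j\le\tau'}2w(j)$. This relation is reflexive and transitive. If also $\tau'=\tau+1$, call $Q$ an *input* of $Q'$.

**Lemma 4.1.** *Let $\epsilon$ be fixed. There are $K,M=(d\log n)^{O(d)}$ such that, with $\Phi$ as in Lemma 2.2:*

*(a) every state takes $W=O(dK\Phi)$ words;*

*(b) a box of step $\tau\ge1$ has at most $9^d$ inputs, and their states determine its state and the merges of step $\tau$ that form its clusters;*

*(c) for each box $Q$, one can list from its position and step at most $M$ cubes that include all boxes $Q'\succeq Q$.*

*Proof.* (a) By Theorem 2.4, the sketches of clusters anchored in a box lie in the concentric cube of side $3w_i$. This cube has at most $K=(d\log n)^{O(d)}$ points of $\gamma_i\mathbb Z^d$.

After phase 0 the box holds at most $K\le\Phi$ clusters. After step 0 of a later phase, its clusters come from distinct signature groups, each with a member anchored in the box. There are at most $\Phi$ such groups, by Lemma 2.2(b). The remaining steps of the phase only remove anchors.

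(b) In a grid step, the clusters that end up anchored in the box are determined by the shifted cubes meeting it. In a signature step, they are determined by the groups with a member anchored in the box, and each group has diameter at most $\Lambda r_i$. In both cases only clusters anchored within distance $w(\tau)$ of the box matter. Their boxes of step $\tau-1$ are inputs. There are at most $9^d$ inputs because $w(\tau-1)\ge w(\tau)/2$.

(c) Summing a geometric series gives $\sum_{j\le\tau'}2w(j)=O(d/\theta)\,w(\tau')$. So each step $\tau'$ contributes $O(d/\theta)^d$ cubes. ∎

*Proof of Theorem 2.1.* Let $\Gamma=(T+1)M9^dW=(d\log n)^{O(d)}\Phi$. In each of the four cases, Lemma 2.2(b) gives $\Gamma\le\min\{s^{1/4},n^\beta\}$ for a small enough $c$ and large $n$. For $d=O(1)$ we have $\Gamma=\mathrm{polylog}(n)$.

By sorting, list all boxes, perform phase 0, and compute the states of step 0. Let $\mathcal U$ be the set of boxes whose state is still unknown, so that $|\mathcal U|\le nT$. Repeat the following until $\mathcal U$ is empty.

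1. Using Lemma 4.1(c) and sorting, form $\mathrm{past}(Q)=\{Q'\in\mathcal U:Q'\preceq Q\}$ for every $Q\in\mathcal U$.
2. For each $Q$ with $|\mathrm{past}(Q)|\le\sqrt s$, send to one machine the set $\mathrm{past}(Q)$ and the known states of all inputs of its members.
3. That machine evaluates $\mathrm{past}(Q)$ in order of steps and records the state and merges of $Q$. Remove $Q$ from $\mathcal U$.

The evaluation is possible because, by transitivity, every input of a member of $\mathrm{past}(Q)$ is either known or itself in $\mathrm{past}(Q)$. Ties are broken deterministically, so different machines agree on the boxes they both evaluate.

One job needs $O(\sqrt s\,9^dW)=O(s^{3/4})$ words. Since $\sum_Q|\mathrm{past}(Q)|\le M|\mathcal U|$, all jobs together need $O(n\Gamma)$ words. So an iteration takes $O(1)$ rounds within the stated space.

The same sum shows that at most $M|\mathcal U|/\sqrt s\le|\mathcal U|s^{-1/4}$ boxes survive an iteration. Hence $O(1/\alpha)$ iterations suffice.

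Finally, sort the merges by step, then by the anchor of the cluster they belong to at the end of that step, and then by their local order. By Theorem 2.4 and the remark following it, the result is a $(1+\epsilon)$-approximate hierarchy. ∎

## 5 Conclusions

Approximate complete and average linkage have deterministic, fully scalable, constant-round algorithms in every fixed dimension. Under $\ell_1$ and $\ell_2$, assuming Conjecture 3.1, constant rounds stop being possible at dimension $\Theta(\log\log n)$ for complete linkage, and between $\Omega(\log n/\log\log n)$ and $O(\log n)$ for average linkage.

Several questions remain open. For average linkage we have not closed the $\log\log n$ gap, and our hardness result needs $\alpha<1/2$. The constant $\epsilon_0$ is small, and larger approximation factors may have larger critical dimensions. The space bounds hide factors that grow quickly with $d$ and $1/\epsilon$, and we have not evaluated the algorithms experimentally. Finally, centroid and Ward's linkage violate (1), so constant-round algorithms for them would need a different argument.
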